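\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Data Length Limits of Support Recovery Conditions with Arbitrary Nested Periodic Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
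\maketitle

\begin{abstract}
A nested periodic dictionary (NPD) turns period estimation into support recovery, and Saidi and Atia gave coherence conditions under which this recovery succeeds. Since the atoms of an NPD can be chosen in many ways, one may hope to meet such conditions from short records by designing the dictionary. In this paper, we determine how far this is possible. We consider $L$ consecutive samples, periods up to $P$, and an arbitrary NPD with unit-norm atoms. Tropp's exact recovery condition can hold for all single periods only if $L=\Omega(P^{3/2})$, and the same length is needed for orthogonal matching pursuit to avoid wrong atoms on all periodic signals. The nested periodic coherence condition can hold for all single periods only if $L=\Omega(P^{5/3})$, and for all mixtures of $m$ periods, $2\le m\le P/3$, only if $L=\Omega(P^2\log m)$. The Farey dictionary attains the three bounds within factors of order $(\log P)^{1/2}$, $(\log P)^{1/3}$ and $1$, so its exponents are optimal among all NPDs. In contrast, a tapered Farey dictionary, whose atoms are no longer periodic, meets the single-period coherence condition with $L=O(P\log P)$.
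\end{abstract}

\begin{IEEEkeywords}
Nested periodic dictionary, Nested periodic coherence, Exact recovery condition, Data length lower bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{inding} the periods present in a short record is a recurring task in the analysis of biological and physical signals. In the standard model, one observes
\begin{equation}
y(n)=y_1(n)+\dots+y_m(n),\qquad n=0,\dots,L-1,
\end{equation}
where each $y_i$ has an unknown integer period $p_i\le P$. The authors in \cite{npd} introduced nested periodic dictionaries (NPDs), in which such a signal has a sparse representation whose support reveals the periods. The class contains the Farey dictionary \cite{farey}, the Ramanujan periodicity transform (RPT) dictionary, and natural basis and random dictionaries.

For one period, $2P$ samples identify the support \cite{length}. Guarantees for basis pursuit (BP) and orthogonal matching pursuit (OMP) with NPDs were obtained by Saidi and Atia \cite{sa}, who bounded Tropp's exact recovery condition (ERC) \cite{tropp} by quantities that they call nested periodic coherences. They evaluated their conditions numerically, for instance with $P=100$ and $L=1915$, and found that the Farey dictionary meets them over a wider range than the RPT dictionary. They also noted a gap between the conditions and the observed performance.

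The choice of atoms therefore matters, and the freedom in this choice is large. This raises the question of whether some NPD, possibly optimized for the given $L$ and $P$, meets the conditions with $L$ close to $2P$. Calculations with a particular Gram matrix cannot settle the question. To our knowledge, the only previous lower bounds valid for all NPDs are the identifiability bounds of \cite{length}, which are linear in $P$ for fixed $m$. Our contributions are as follows.
\begin{itemize}
\item For every NPD with unit-norm atoms, we show that the ERC for all single periods requires $L=\Omega(P^{3/2})$. This limits every condition which guarantees that OMP selects no wrong atom.
\item For the same class, we show that the coherence condition of \cite{sa} requires $L=\Omega(P^{5/3})$ to cover all single periods, and $L=\Omega(P^2\log m)$ to cover all mixtures of $m$ periods, $2\le m\le P/3$.
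\item We verify that the Farey dictionary attains the first two bounds up to fractional powers of $\log P$, and the third up to a constant.
\item We show that the single-period barriers disappear if the samples are tapered, in which case $O(P\log P)$ samples suffice.
\end{itemize}

\subsection{Notation and paper organization}
Vectors and matrices are in bold. We write $\mathbf{A}^H$ for the conjugate transpose, $\mathbf{A}^\dagger$ for the pseudo-inverse, $\dist$ for Euclidean distance, and $\phi$ for the Euler totient. We put $e(t)=\exp(2\pi\mathrm{i}t)$ and $\be(\theta)=(e(n\theta))_{n=0}^{L-1}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. They never depend on the dictionary. Throughout, $P\ge2$.

Section~\ref{sec:back} reviews NPDs and the recovery conditions. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

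\section{Background and preliminaries}\label{sec:back}
\subsection{Nested periodic dictionaries}
\begin{definition}[NPD]\label{def:npd}
Attach to each $q\le P$ a set of $\phi(q)$ real or complex $q$-periodic sequences, in such a way that for every $p\le P$ the sequences attached to the divisors of $p$ form a basis of the $p$-periodic sequences. Restrict the sequences to $0\le n<L$, assume the restrictions are nonzero, and scale them to unit $\ell_2$-norm. The matrix $\bK$ with these columns $\bk_1,\dots,\bk_N$, where $N=\sum_{q\le P}\phi(q)$, is an NPD.
\end{definition}
The sequences may depend on $L$ and $P$. They need not lie in the Ramanujan subspaces, and the bases may be arbitrarily ill-conditioned. The Farey dictionary has the atoms $\be(b/q)/\sqrt L$, where $b/q\in[0,1)$ is reduced and $q\le P$.

Let $S_p$ index the atoms attached to the divisors of $p$. Then $S_p\cap S_q=S_{\gcd(p,q)}$, and $S_1=\{1\}$ indexes the constant atom. For a set $\cT$ of periods, put $S_\cT=\bigcup_{p\in\cT}S_p$, and let $\bK_\cT$ be the corresponding submatrix. We abbreviate the subscript $\{p\}$ to $p$. The range of $\bK_p$ is the space $\cV_p\subseteq\mathbb{C}^L$ of $p$-periodic records. The orthogonal projection $\Pi_p$ onto $\cV_p$ averages over residue classes modulo $p$ and does not depend on the dictionary.

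\begin{example}
With atoms ordered by period, $S_2=\{1,2\}$, $S_3=\{1,3,4\}$ and $S_6=\{1,2,3,4,11,12\}$. In the same way, $S_{2p}$ and $S_{3p}$ always lie in $S_{6p}$ and meet in $S_p$. The single-period bounds below rest on this nesting.
\end{example}

\subsection{Sparse recovery conditions}
Define
\begin{equation}
M_\cT=\max_{i\notin S_\cT}\|\bK_\cT^\dagger\bk_i\|_1,
\end{equation}
with $M_\cT=\infty$ if the columns of $\bK_\cT$ are dependent. An empty maximum is zero. The ERC is $M_\cT<1$. It guarantees that BP and OMP recover every vector supported on $S_\cT$, and that OMP selects no atom outside $S_\cT$ \cite{tropp}. The inter-coherence and intra-coherence of \cite{sa} are built from
\begin{equation}
\zeta_\cT=\max_{i\notin S_\cT}\sum_{j\in S_\cT}|\bk_j^H\bk_i|,\qquad
\nu_\cT=\max_{i\in S_\cT}\sum_{j\in S_\cT\setminus\{i\}}|\bk_j^H\bk_i|.
\end{equation}
If $\nu_\cT<1$, a Neumann series gives $M_\cT\le\zeta_\cT/(1-\nu_\cT)$. Hence the ERC follows from the \emph{coherence condition}
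\begin{equation}\label{eq:coh}
\zeta_\cT+\nu_\cT<1 .
\end{equation}

Related phenomena are known for particular families of atoms. The authors in \cite{elvira} observed that, in a continuous dictionary with a smooth kernel such as the Gaussian, interference between components moves the first choice of OMP off the support. In \cite{han}, tapering is used to reduce such interference for Fourier atoms. By \cite[Theorem 1.2]{cfg}, BP recovers a sum of exponentials with frequency separation $1/P$ from $O(P)$ samples, which covers a single period in the Farey dictionary. These analyses use a formula for the inner products of the atoms, which is not available under Definition~\ref{def:npd}.

\section{Problem Setup and Main Results}\label{sec:main}
We ask how small $L$ can be if some NPD is to meet a given condition for all admissible sets of periods.

\begin{definition}[From \cite{sa}]
Let $\QQ(m)$ be the family of $m$-element subsets of $\{1,\dots,P\}$ in which no element divides another, and let $\QQ_k(m)=\{\cT\in\QQ(m):|S_\cT|\le k\}$. Let $\zeta_{k,m}$ and $\nu_{k,m}$ be the maxima of $\zeta_\cT$ and $\nu_\cT$ over $\QQ_k(m)$.
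\end{definition}
The hypothesis $\zeta_{k,m}+\nu_{k,m}<1$ of \cite[Theorem 1]{sa} implies \eqref{eq:coh} for each $\cT\in\QQ_k(m)$. For one period, the hypothesis of \cite[Theorem 2]{sa} is exactly \eqref{eq:coh}. Lower bounds for \eqref{eq:coh} thus apply to both hypotheses, and to the noisy guarantees that assume them.

\subsection{Lower bounds for a single period}
\begin{theorem}[Limit of the exact recovery condition]\label{thm:erc}
There is an absolute constant $c>0$ such that every NPD with $P\le L\le cP^{3/2}$ has $M_p>1$ for at least $cP$ periods $p\le P$. For each such $p$, there is a noise-free signal of period exactly $p$ on which the first atom selected by OMP lies outside $S_p$. In particular, if $M_p\le1$ for all $p\le P$, then
\[
L\ge cP^{3/2}.
\]
\end{theorem}

The proof compares two estimates. First, for any norm on the signal space, some two exponentials of neighboring frequencies $a/p$ and $b/q$ are almost aligned: a functional that attains the norm of the first attains the norm of the second up to a relative loss $O(L^2/P^4)$. Second, because the record is finite, the nonconstant part of every $q$-periodic signal leaks into the part of $\cV_{2p}$ orthogonal to $\cV_p$, by a relative amount of order at least $1/P$. By nesting, this leakage is carried by atoms outside $S_p$, and the ERC for $2p$ turns it into a loss of alignment. Hence $L^2/P^4\ge c/P$.

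The coherence condition pays a further price. When applied to $6p$, it makes the projections onto $\cV_{2p}$ and $\cV_{3p}$ share one $\ell_1$ budget. This raises the loss from order $1/P$ to order $P/L$.

\begin{theorem}[Limit of the coherence condition]\label{thm:coh}
If an NPD satisfies $\zeta_p+\nu_p<1$ for all $p\le P$, then
\[
L\ge cP^{5/3}.
\]
\end{theorem}

\subsection{Lower bounds for periodic mixtures}
\begin{theorem}[Limit for mixtures]\label{thm:mix}
Let $2\le m\le P/3$. If an NPD satisfies $M_\cT\le1$ for all $\cT\in\QQ(m)$, then $L\ge cP^2$. If it satisfies \eqref{eq:coh} for all $\cT\in\QQ(m)$, then
\[
L\ge cP^2\log m .
\]
\end{theorem}
Since $N\le P^2$, no overcomplete NPD satisfies \eqref{eq:coh} on all of $\QQ(m)$ when $C\le m\le P/3$.

The theorems also bound the sparsity level that can be certified. Deleting all atoms of period above $P'$ leaves an NPD and does not increase $M_\cT$, $\zeta_\cT$ or $\nu_\cT$ for the remaining sets $\cT$. Taking $P'=k$ or $P'=\lfloor k/2\rfloor$ gives the following.

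\begin{corollary}
Consider any NPD. If $k\le P$ and $M_p\le1$ for all $p\le k$, then $k\le CL^{2/3}$. If $k\le P$ and $\zeta_{k,1}+\nu_{k,1}<1$, then $k\le CL^{3/5}$. If $k\le2P$ and $\zeta_{k,2}+\nu_{k,2}<1$, then $k\le CL^{1/2}$.
\end{corollary}

\subsection{Sharpness and extension to tapered samples}
Direct estimates of the Dirichlet kernel show that none of the exponents of $P$ above can be increased.

\begin{proposition}[Achievability]\label{prop:farey}
The Farey dictionary satisfies
\begin{enumerate}
\item $M_p<1$ for all $p\le P$, if $L\ge CP^{3/2}(\log P)^{1/2}$;
\item $\zeta_p+\nu_p<1$ for all $p\le P$, if $L\ge CP^{5/3}(\log P)^{1/3}$;
\item $\zeta_\cT+\nu_\cT<1$ for all $\cT\in\QQ(m)$, if $2\le m\le P$ and $L\ge CP^2\log m$.
\end{enumerate}
\end{proposition}

A polynomial improvement therefore requires leaving the class of NPDs. For one period, it is enough to weight the samples, in the manner of \cite{han}.

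\begin{proposition}[Tapered dictionary]\label{prop:taper}
If $L\ge CP\log P$, there are weights $\omega_n\ge0$ with $\sum_{n<L}\omega_n=1$ such that the unit-norm atoms $(\sqrt{\omega_n}\,e(nb/q))_{n<L}$, indexed as in the Farey dictionary, satisfy $\zeta_p+\nu_p<1$ for all $p\le P$. With these atoms, BP and OMP recover every signal of period at most $P$ from the data $\sqrt{\omega_n}\,y(n)$.
\end{proposition}

\section{Discussion and Conclusion}\label{sec:disc}
The experiments in \cite{sa} suggested that the Farey dictionary is preferable to the RPT dictionary for meeting recovery conditions. We have shown that, at the level of exponents, it is optimal among all NPDs. The results also divide the single-period gap noted in \cite{sa} into two parts. Replacing the coherence condition by the ERC lowers the best exponent from $5/3$ to $3/2$. The remaining distance to the identifiability exponent $1$ cannot be removed by any NPD or by any condition that implies the ERC.

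The lower bounds concern consecutive samples and guarantees that are uniform over signals. Theorems~\ref{thm:erc} and~\ref{thm:coh} do not bound the data length needed by BP, or by greedy methods that later discard wrong atoms. The constants have not been optimized and give no numerical prediction at sizes such as $P=100$. We leave open whether some NPD avoids the logarithmic factors in the first two parts of Proposition~\ref{prop:farey}.

\appendices
\section{Auxiliary Lemmas}
Call a seminorm $g$ on $\mathbb{C}^L$, $L\ge2$, \emph{admissible} if it is positive on every nonconstant vector. Call $(\alpha,\beta)$ \emph{$\tau$-aligned} if every linear functional $\psi$ with $|\psi|\le g$ and $\psi(\be(\alpha))=g(\be(\alpha))$ satisfies
\begin{equation}\label{eq:align}
|\psi(\be(\beta))|\ge(1-\tau)\,g(\be(\beta)).
\end{equation}
The first lemma needs no comparison between $g$ and the Euclidean norm. It uses the classical device of dividing by an outer function. For the facts on subharmonic functions, see \cite{ransford}.

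\begin{lemma}\label{lem:align}
Let $g$ be admissible. Consider finitely many disjoint closed intervals in $(0,1)$, with lengths in $(0,\delta]$ and total length at least $\rho>0$. For one of them, $[\alpha,\beta]$, the pair $(\alpha,\beta)$ is $\tau$-aligned with $\tau=10^4L^2\delta^2/\rho^3$.
\end{lemma}
\begin{proof}
We may assume $\tau<1$. Put $\eta=\rho/(2L)$ and $\bv(z)=(z^n)_{n<L}$. Since $g$ is a maximum of moduli of linear functionals, $U(z)=\log g(\bv(z))$ is subharmonic. So is $\log g(z^{L-1}\bv(1/z))$, whose circular means therefore increase with the radius. Comparing the radii $\exp(-\eta)$ and $1$ shows that the mean of $U$ on $|z|=\exp(\eta)$ exceeds its mean on $|z|=1$ by at most $L\eta$.

On $|z|=\exp(\eta)$, the function $U$ is finite and continuous. Let $H$ be holomorphic inside this circle, with real part equal to the harmonic extension of these boundary values. Define
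\[
\bG(\theta)=\exp\bigl(-H(e(\theta))\bigr)\,\be(\theta),\qquad F(\theta)=g(\bG(\theta)).
\]
The maximum principle gives $F\le1$ for $|\operatorname{Im}\theta|<\eta/(2\pi)$. For real $\theta$, Cauchy's estimates then give
\begin{equation}\label{eq:cauchy}
g(\bG'(\theta))\le4\pi L/\rho,\qquad g(\bG''(\theta))\le A:=32\pi^2L^2/\rho^2 .
\end{equation}
The mean value property of $\operatorname{Re}H$ gives $\int_0^1-\log F\,d\theta\le L\eta=\rho/2$. Hence $\{\theta\in[0,1]:F(\theta)<\exp(-1)\}$ has measure at most $\rho/2$. Call an interval good if it is not contained in this set. The good intervals have total length at least $\rho/2$. On each of them, $F\ge\exp(-1)-4\pi L\delta/\rho\ge1/10$, because $\tau<1$ implies $L\delta/\rho<1/100$.

The function $\Phi(\theta)=F(\theta)+A\theta^2/2$ is the supremum over $|\psi|\le g$ of
\[
\Phi_\psi(\theta)=\operatorname{Re}\psi(\bG(\theta))+A\theta^2/2 .
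\]
Each $\Phi_\psi$ is convex by \eqref{eq:cauchy}, so $\Phi$ is convex. As $F$ is $1$-periodic, the one-sided derivatives $\Phi'_\pm$ increase by $A$ over a period. Therefore some good interval $[\alpha,\beta]$ satisfies
\[
\Phi'_+(\beta)-\Phi'_-(\alpha)\le2A(\beta-\alpha)/\rho .
\]
Let $|\psi|\le g$ and $\psi(\be(\alpha))=g(\be(\alpha))$. After multiplying $\psi$ by a unimodular constant, $\psi(\bG(\alpha))=F(\alpha)$. Then $\Phi_\psi$ touches $\Phi$ from below at $\alpha$, so $\Phi_\psi'(\alpha)\ge\Phi'_-(\alpha)$. By convexity of both functions,
\[
F(\beta)-|\psi(\bG(\beta))|\le\Phi(\beta)-\Phi_\psi(\beta)\le2A\delta^2/\rho\le\tau/10\le\tau F(\beta).
\]
Since $\bG(\beta)$ is a nonzero multiple of $\be(\beta)$, this is \eqref{eq:align}.
\end{proof}

\begin{lemma}\label{lem:pair}
There is an absolute $c_0\in(0,1)$ with the following property. Let $P\le L\le c_0P^2$ and $s\in\{1,3\}$, let $g$ be admissible, and let $\mathcal{B}$ be a set of at most $c_0P$ integers. Then there are integers $p,q$ with $2p,q\notin\mathcal{B}$, $q>1$ and
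\begin{equation}\label{eq:pair}
\frac P{12}\le p\le\frac P6,\quad \frac P{72}\le q\le\frac P{36},\quad \gcd(q,6p)=1,\quad \frac p3\le(L\bmod 2p)\le\frac{2p}3,
\end{equation}
and fractions $\alpha=a/(sp)$ and $\beta=b/q$ in $(0,1)$ with $bsp-aq=1$, such that $(\alpha,\beta)$ is $\tau$-aligned with $\tau=CL^2/P^4$.
\end{lemma}
\begin{proof}
Since $P\ge1/c_0$, we may take $P$ to be large. For each integer $u\in[3L/P,5L/P]$, every integer $p$ in $[L/(2u+\frac23),L/(2u+\frac13)]$ satisfies the first and last conditions in \eqref{eq:pair}. There are at least $L/P$ such intervals. They are disjoint, and each has length at least $P^2/(432L)\ge2$. They therefore contain a set $\mathcal{P}$ of at least $P/864$ integers.

The standard bound $\sum_{p\le P}p/\phi(p)\le CP$ \cite{mv} and the Cauchy--Schwarz inequality give $\sum_{p\in\mathcal{P}}\phi(p)/p\ge cP$. By inclusion and exclusion, the number of $q$ allowed for a given $p$ is $\frac P{72}\cdot\frac{\phi(6p)}{6p}$, up to an error bounded by the number of divisors of $6p$. These errors sum to $O(P\log P)$, so at least $cP^2$ pairs satisfy \eqref{eq:pair}. The set $\mathcal{B}$ excludes at most $2c_0P^2$ pairs, which is at most half of them if $c_0$ is small.

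For each remaining pair, solve $bsp-aq=1$ with $0<a<sp$. Then $0<b<q$, and $\beta-\alpha=1/(spq)$ lies between $P^{-2}$ and $864P^{-2}$. The reduced fraction $\alpha$ determines $p$ and $q\bmod sp$, and hence the pair. The points $\alpha$ are thus distinct, and so at least $P^{-2}$ apart. Keeping every $865$th of them in increasing order leaves disjoint intervals $[\alpha,\beta]$ of total length at least $c$. Now apply Lemma~\ref{lem:align}.
\end{proof}

The next lemma quantifies the leakage caused by the finite record.

\begin{lemma}\label{lem:leak}
Let $P\le L\le P^2$, let $p,q$ satisfy \eqref{eq:pair}, and put $D(\by)=\|(\Pi_{2p}-\Pi_p)\by\|_2$. Every $\by\in\cV_q$ satisfies
\begin{equation}\label{eq:leak}
D(\by)\ge\frac cP\dist(\by,\cV_1),\qquad D(\by)\ge\frac{cP}L\dist(\by,\cV_p).
\end{equation}
\end{lemma}
\begin{proof}
Write $L=2pu+r$ with $p/3\le r\le2p/3$, so that $1\le u\le6L/P$. Write $y(n)=\sum_{b=0}^{q-1}\hat y_b\,e(bn/q)$, and put $z_b=e(bp/q)$ and $B_t(z)=t^{-1}\sum_{l=0}^{t-1}z^{2l}$.

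Let $0\le j<p$. The class $j$ modulo $2p$ has $u+1$ samples if $j<r$, and $u$ samples otherwise. The class $j+p$ has $u$ samples. The difference of the two class means is therefore $\sum_b\hat y_be(bj/q)X_b$ for $j\ge r$, and $\sum_b\hat y_be(bj/q)Y_b$ for $j<r$, where
\[
X_b=(1-z_b)B_u(z_b),\qquad Y_b=B_{u+1}(z_b)-z_bB_u(z_b).
\]
Two classes of sizes $t,t'$ contribute to $D(\by)^2$ the squared modulus of this difference times $tt'/(t+t')\ge u/2$. Each of the two ranges of $j$ has at least $p/3\ge q$ elements, so it contains at least $p/(6q)$ disjoint blocks of $q$ consecutive integers. Parseval's identity on these blocks and $L\le3pu$ give
\begin{equation}\label{eq:parseval}
D(\by)^2\ge\frac L{72}\sum_b|\hat y_b|^2E_b^2,\qquad E_b=|X_b|+|Y_b| .
\end{equation}
If $|B_u(z_b)|\ge1/2$, then $E_b\ge|1-z_b|/2$. Otherwise,
$E_b\ge|Y_b-X_b|=|z_b^{2u}-B_u(z_b)|/(u+1)\ge1/(4u)$. In both cases,
\begin{equation}\label{eq:E}
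E_b\ge\tfrac14\min\{|1-z_b|,1/u\}.
\end{equation}

For $b\ne0$, coprimality gives $|1-z_b|\ge4/q$, so $E_b\ge c/P$. Since $\dist(\by,\cV_1)^2\le2L\sum_{b\ne0}|\hat y_b|^2$, the first bound follows from \eqref{eq:parseval}.

For the second bound, compare $y(n)$ with $y(n\bmod p)$. For $0\le l\le2u$,
\[
y(j+lp)-y(j)=\sum_b\hat y_b\,e(bj/q)(z_b^l-1),
\]
and $|z_b^l-1|\le\min\{2,2u|1-z_b|\}\le8uE_b$ by \eqref{eq:E}. Summing over $j<p$ and $l$, again by Parseval's identity, gives $\dist(\by,\cV_p)^2\le CLu^2\sum_b|\hat y_b|^2E_b^2\le Cu^2D(\by)^2$.
\end{proof}

We now attach seminorms to an NPD with $P\le L\le c_0P^2$. Since $N\ge cP^2$, we may decrease $c_0$ so that $N\ge L$. The range of $\bK$ contains $N$ exponentials of distinct frequencies, so it is all of $\mathbb{C}^L$. We use either the \emph{unit weights} $w_i=1$ or the \emph{centered weights} $w_i=\dist(\bk_i,\cV_1)$, and define
\[
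\|\bx\|_w=\sum_iw_i|x_i|,\qquad g(\by)=\inf\{\|\bx\|_w:\bK\bx=\by\}.
\]
In both cases $g(\by)\ge\dist(\by,\cV_1)$, so $g$ is admissible. Since $\Pi_{2p}-\Pi_p=(\bI-\Pi_p)\Pi_{2p}$ and $\dist(\bk_j,\cV_p)\le w_j$, we also have
\begin{equation}\label{eq:outside}
D(\by)\le\sum_{j\in S_{2p}\setminus S_p}w_j\,|(\bK_{2p}^\dagger\by)_j| .
\end{equation}
For centered weights, the next lemma is a form of the monotonicity in \cite[Lemma 2]{soussen}. We include a proof.

\begin{lemma}\label{lem:contract}
If $M_\cT\le1$, then for either choice of weights $\|\bK_\cT^\dagger\bk_i\|_w\le w_i$ for all $i$. Consequently $\|\bK_\cT^\dagger\by\|_w\le g(\by)$ for all $\by$, with equality on the range of $\bK_\cT$.
\end{lemma}
\begin{proof}
The vector $\bt=\bK_\cT^\dagger\bk_i$ has $\|\bt\|_1\le1$, whether or not $i\in S_\cT$. This settles the unit weights. For centered weights, put $a_j=|\bk_1^H\bk_j|$, so that $(a_j,w_j)$ is a unit vector in $\mathbb{R}^2$. As $1\in S_\cT$, we have $\bk_1^H\bk_i=\sum_jt_j\bk_1^H\bk_j$. The vector $\sum_j|t_j|(a_j,w_j)$ thus has length at most $1$ and first coordinate at least $a_i$. Its second coordinate is then at most $w_i$. The bound for $\by$ follows from the triangle inequality. On the range of $\bK_\cT$, the vector $\bK_\cT^\dagger\by$ represents $\by$, which gives equality.
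\end{proof}

\section{Proof of Theorem \ref{thm:erc}}
Let $P\le L\le c_0P^2$, and suppose that $\mathcal{B}=\{p\le P:M_p>1\}$ has at most $c_0P$ elements. We show that $L\ge cP^{3/2}$. Apply Lemma~\ref{lem:pair} with $s=1$ and the centered weights. Then $M_{2p}\le1$ and $M_q\le1$.

The vector $\bK_{2p}^\dagger\be(\alpha)$ is supported on $S_p$. Choose unimodular $\sigma_j$ that rotate its entries to nonnegative numbers, and set
\begin{equation}\label{eq:psi}
\psi(\by)=\sum_{j\in S_p}w_j\sigma_j(\bK_{2p}^\dagger\by)_j .
\end{equation}
By Lemma~\ref{lem:contract}, $|\psi|\le g$ and $\psi(\be(\alpha))=g(\be(\alpha))$. For every $i\in S_q$, that lemma, \eqref{eq:outside} and the first bound in \eqref{eq:leak} give
\[
|\psi(\bk_i)|\le w_i-D(\bk_i)\le(1-c/P)\,w_i .
\]
Write $\be(\beta)=\bK_q\bx$. Since $M_q\le1$, we have $\|\bx\|_w=g(\be(\beta))>0$, and hence
\[
|\psi(\be(\beta))|\le(1-c/P)\,g(\be(\beta)).
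\]
Comparison with \eqref{eq:align} gives $CL^2/P^4\ge c/P$. This proves the first assertion, for a sufficiently small constant.

Next let $p$ be any period with $M_p>1$. Choose $i\notin S_p$ such that $\bt=\bK_p^\dagger\bk_i$ has $\|\bt\|_1>1$. As in \cite[Theorem 3.10]{tropp}, choose $\by\in\cV_p$ so that the entries of $\bK_p^H\by$ are unimodular and have the phases of $\bt$. Then $|\bk_i^H\by|=\|\bt\|_1>\|\bK_p^H\by\|_\infty$, so OMP first selects an atom outside $S_p$. The strict inequality survives small perturbations in $\cV_p$, so the period can be made exactly $p$. The last assertion follows because $L<P$ implies $M_P=\infty$. \qed

\section{Proof of Theorem \ref{thm:coh}}
We first derive a contradiction under the additional assumption
\begin{equation}\label{eq:range}
3P^{3/2}\le L\le c_1P^{5/3},
\end{equation}
where $c_1\le c_0$ is a small absolute constant. By hypothesis, the ERC holds for every single period. Apply Lemma~\ref{lem:pair} with $s=3$, $\mathcal{B}=\emptyset$ and the unit weights. Define $\psi(\cdot)=\sum_{j\in S_{3p}}\sigma_j(\bK_{3p}^\dagger\,\cdot\,)_j$, where the unimodular $\sigma_j$ make all summands nonnegative at $\be(\alpha)$. Put
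\[
\by=\be(\beta)=\sum_{i\in S_q}x_i\bk_i,\qquad f=\|\bx\|_1=g(\by)\ge\sqrt L,\qquad d_i=\dist(\bk_i,\cV_p).
\]
Lemma~\ref{lem:contract} and \eqref{eq:align} give $|\psi(\by)|\ge(1-\tau)f$, with $\tau=CL^2/P^4$.

\emph{1) On average, the atoms that represent $\by$ are close to $\cV_p$.}
Let $i\in S_q\setminus\{1\}$, so that $i\notin S_{6p}$. Let $\bB$ and $\bv$ be the entrywise moduli of $\bK_{6p}^H\bK_{6p}-\bI$ and $\bK_{6p}^H\bk_i$, and put $\bar\bt=\sum_{l\ge0}\bB^l\bv$. Then $\|\bar\bt\|_1\le\zeta_{6p}/(1-\nu_{6p})<1$. The Neumann series for the inverse Gram matrices of $\bK_{2p}$ and $\bK_{3p}$ show that the entries of both $\bK_{2p}^\dagger\bk_i$ and $\bK_{3p}^\dagger\bk_i$ are bounded in modulus by the corresponding entries of $\bar\bt$. Since $S_{3p}$ and $S_{2p}\setminus S_p$ are disjoint, \eqref{eq:outside} gives
\[
|\psi(\bk_i)|+D(\bk_i)\le1 .
\]
This also holds for $i=1$. Multiplying by $|x_i|$ and summing yields $\sum_i|x_i|D(\bk_i)\le\tau f$. By the second bound in \eqref{eq:leak},
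\begin{equation}\label{eq:close}
\sum_{i\in S_q}|x_i|\,d_i\le\varepsilon f,\qquad \varepsilon=CL^3/P^5 .
\end{equation}
We take $c_1$ so small that $\varepsilon\le1/14$ and $\tau\le1/14$.

\emph{2) An atom close to $\cV_p$ is close to one atom of $S_p$.}
Let $i\in S_q\setminus\{1\}$, $\bt=\bK_p^\dagger\bk_i$ and $\bt'=\bK_{3p}^\dagger\bk_i$. Both vectors have $\ell_1$-norm at most $1$. Since $1-d_i^2=\bk_i^H\bK_p\bt$, there is $j\in S_p$ with $|\bk_j^H\bk_i|\ge1-d_i^2$. Thus $\zeta_{3p}\ge1-d_i^2$, and
\begin{equation}\label{eq:nu}
\nu_p\le\nu_{3p}\le d_i^2 .
\end{equation}
By the $j$th normal equations, $t_j$ and $t'_j$ are within $d_i^2$ of $\bk_j^H\bk_i$. Each has modulus at least $1-2d_i^2$, so the other entries of each vector have total modulus at most $2d_i^2$. Padding $\bt$ with zeros, we obtain
\[
|\psi(\bk_i-\Pi_p\bk_i)|\le\|\bt'-\bt\|_1\le6d_i^2\le6d_i .
\]
For $i=1$ the left side vanishes. With \eqref{eq:close}, this gives
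\begin{equation}\label{eq:large}
|\psi(\Pi_p\by)|\ge(1-\tau-6\varepsilon)f\ge f/2 .
\end{equation}

\emph{3) The projection of $\by$ onto $\cV_p$ is small.}
We have $p\beta=a/3+1/(3q)$ with $3\nmid a$ and $q\ge2$, so $|1-e(p\beta)|\ge1$. The sum of $\by$ over each class modulo $p$ therefore has modulus at most $2$. Each class has at least $L/(2p)$ samples, so $\|\Pi_p\by\|_2^2\le8p^2/L\le P^2/L$. Hence
\begin{equation}\label{eq:small}
\|\Pi_p\by\|_2\le(P/L)f\le f/2 .
\end{equation}
Now $|x_1|\le|\bk_1^H\by|+\sum_{i\ne1}|x_i|\le f/2+f-|x_1|$, so $\sum_{i\ne1}|x_i|\ge f/4$. By \eqref{eq:close}, some $i\in S_q\setminus\{1\}$ has $d_i\le4\varepsilon\le1/2$. Then \eqref{eq:nu} gives $\nu_p\le1/4$, so all eigenvalues of $\bK_p^H\bK_p$ are at least $3/4$. By \eqref{eq:small} and \eqref{eq:range},
\[
|\psi(\Pi_p\by)|\le\|\bK_p^\dagger\by\|_1\le\sqrt{4p/3}\,\|\Pi_p\by\|_2\le\frac{P^{3/2}}Lf\le\frac f3 .
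\]
This contradicts \eqref{eq:large}.

It remains to remove the lower restriction in \eqref{eq:range}. Suppose $L\le c_1P^{5/3}$, and delete the atoms of period above $P'=\lceil(L/c_1)^{3/5}\rceil\le P$. The hypothesis persists, so the argument above forces $L<3P'^{3/2}\le CL^{9/10}$. Thus $L$ is bounded by an absolute constant. So is $P$, since $\nu_P<1$ implies $P\le L$. Decreasing $c$ covers these cases. \qed

\section{Proof of Theorem \ref{thm:mix}}
We may assume that $P$ is large. The $m$ largest periods form a member of $\QQ(m)$, so $L\ge P$. We use the following observation twice. A set of at most $\min\{m,P^{1/4}\}$ periods in $[cP,P]$, none dividing another, extends to a member of $\QQ(m)$. Indeed, only $O(P^{1/4})$ integers in $(P/2,P]$ are multiples of its elements, and any of the others may be added.

\emph{1) The exact recovery condition.}
Suppose $L\le c_0P^2$. Apply Lemma~\ref{lem:pair} with $s=1$, $\mathcal{B}=\emptyset$ and the centered weights, and choose $\cT\in\QQ(m)$ containing $p$ and $q$. Define $\psi$ by \eqref{eq:psi} with $\bK_\cT$ in place of $\bK_{2p}$. As before, $|\psi|\le g$ and $\psi(\be(\alpha))=g(\be(\alpha))$. Since $S_p\cap S_q=\{1\}$ and $w_1=0$, we have $\psi(\be(\beta))=0$. Hence $\tau\ge1$, that is, $L\ge cP^2$.

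\emph{2) The coherence condition.}
By the first part $L\ge cP^2$, and we may assume $L\le P^2\log P$. Let $h$ be the smallest odd integer with $h\ge2L/P^2$. Then $h\le CL/P^2$, and $R=\sqrt{2L/h}$ lies in $[cP,P]$. Put $J=\min\{m,\lfloor P^{1/4}\rfloor\}$, and for $1\le i\le J$ let
\[
p_i=\lfloor R\rfloor-i,\qquad \by_i=\be(1/p_i)/\sqrt L .
\]
Uniformly in $i$ and $j$,
\[
L(1/p_j-1/p_i)=h(j-i)/2+O(hJ^2/P)=h(j-i)/2+o(1).
\]
Two unit exponentials with frequency difference $t$ have an inner product of modulus $|\sin\pi Lt|/(L|\sin\pi t|)$. For odd $j-i$, it follows that $|\by_i^H\by_j|\ge c/(h|j-i|)$. Therefore
\begin{equation}\label{eq:harm}
\sum_{i\ne j}|\by_i^H\by_j|\ge\frac{cJ\log J}h .
\end{equation}

We bound the same sum from above. The $p_i$ lie in a member of $\QQ(m)$, so the Gram matrix of the atoms in $\bigcup_iS_{p_i}$ is strictly diagonally dominant. Let $\Pi$ be the orthogonal projection onto the span of the atoms that belong to at least two of the $S_{p_i}$. Apply $\bI-\Pi$ to the remaining atoms of $\bigcup_iS_{p_i}$. Their Gram matrix $(H_{ll'})$ is a Schur complement of the original one, and so is again diagonally dominant \cite{schur}. The vectors $\tilde\by_i=(\bI-\Pi)\by_i$ are combinations of disjoint groups of these projected atoms. Denoting the coefficients by $\xi_l$, we get
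\begin{equation}\label{eq:dd}
\sum_{i\ne j}|\tilde\by_i^H\tilde\by_j|-\sum_i\|\tilde\by_i\|_2^2
\le\sum_{l\ne l'}|H_{ll'}||\xi_l||\xi_{l'}|-\sum_lH_{ll}|\xi_l|^2\le0 .
\end{equation}

A common divisor of two of the $p_i$ is at most $J$. The range of $\Pi$ thus lies in the span of the unit exponentials whose frequencies have denominator at most $J$. There are at most $J^2$ of these frequencies. They are $J^{-2}$-separated modulo $1$, and each is at distance at least $1/P$ from $1/p_i$. Their Gram matrix has off-diagonal row sums at most $J^4/(2L)\le1/2$. Hence
\[
\|\Pi\by_i\|_2^2\le2J^2\bigl(P/(2L)\bigr)^2\le J^{-2}.
\]
With \eqref{eq:dd}, this gives $\sum_{i\ne j}|\by_i^H\by_j|\le J+1$. By \eqref{eq:harm}, $h\ge c\log J\ge c\log m$. Since $h\le CL/P^2$, the theorem follows. \qed

\section{Proofs of Propositions \ref{prop:farey} and \ref{prop:taper}}
The vectors $\bu_t=e(-(L-1)t/2)\,\be(t)/\sqrt L$ agree with the Farey atoms up to unimodular factors, and $\bu_t^H\bu_{t'}=\Delta_L(t-t')$, where $\Delta_L(t)=\sin(\pi Lt)/(L\sin\pi t)$. For $L\ge2$ and $0<|t|\le1/2$,
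\begin{equation}\label{eq:dir}
|\Delta_L(t)|\le\frac1{2L|t|},\qquad |\Delta_L(t)|\le1-c\min\{1,L^2t^2\}.
\end{equation}
The second bound follows from the first if $L|t|\ge1$. Otherwise it follows from the identity $1-\Delta_L(t)^2=2L^{-2}\sum_{n,n'<L}\sin^2(\pi(n-n')t)$, by keeping the terms with $L/4\le|n-n'|\le L/2$.

Fix a frequency $\theta$ and a period $p\le P$. By \eqref{eq:dir}, the sum of $|\Delta_L(\theta-j/p)|$ over all $j$ modulo $p$, except one for which $j/p$ is nearest to $\theta$, is at most $\kappa:=CP(\log P)/L$. In particular, $\nu_p\le\kappa$. Distinct frequencies of the dictionary are at least $P^{-2}$ apart modulo $1$.

\emph{Proposition~\ref{prop:farey}, part 1.}
Write the frequency of an atom outside $S_p$ as $t_0+\delta$, with $t_0\in p^{-1}\mathbb{Z}$ and $P^{-2}\le|\delta|\le1/(2p)$. Put $\lambda=\min\{1,L|\delta|\}$ and $\mathbf{r}=\bu_{t_0+\delta}-\Delta_L(\delta)\bu_{t_0}$. For $-p/2<j\le p/2$,
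\[
\bu_{t_0+j/p}^H\mathbf{r}=\Delta_L(j/p-\delta)-\Delta_L(\delta)\Delta_L(j/p).
\]
This vanishes for $j=0$. For $j\ne0$, its modulus is at most $C\lambda p/(L|j|)$. Here we use $|1-\Delta_L(\delta)|\le\pi L|\delta|$, together with $|\Delta_L(t)|\le C/(L|t|)$ and $|\Delta_L'(t)|\le C/|t|$ for $0<|t|\le3/4$. If $\kappa\le1/2$, it follows that
\[
\|\bK_p^\dagger\bu_{t_0+\delta}\|_1\le|\Delta_L(\delta)|+\frac{\|\bK_p^H\mathbf{r}\|_1}{1-\nu_p}\le1-c\lambda^2+C\lambda\kappa .
\]
As $\lambda\ge\min\{1,L/P^2\}$, this is below $1$ when $L\ge CP^{3/2}(\log P)^{1/2}$.

\emph{Part 2.}
By \eqref{eq:dir}, $\zeta_p+\nu_p\le1-c\min\{1,L^2/P^4\}+2\kappa$. This is below $1$ when $L\ge CP^{5/3}(\log P)^{1/3}$.

\emph{Part 3.}
Fix an atom of frequency $\theta$, and for each $p\in\cT$ take a multiple of $1/p$ nearest to $\theta$. The distinct points so obtained, other than $\theta$, are $P^{-2}$-separated from each other and from $\theta$. By \eqref{eq:dir}, they contribute at most $(P^2/L)\sum_{l\le m}1/l$. All other frequencies in $S_\cT$, apart from $\theta$, contribute at most $m\kappa$. Since $m\log P\le CP\log m$, both $\zeta_\cT$ and $\nu_\cT$ are at most $CP^2(\log m)/L$. \qed

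\emph{Proposition~\ref{prop:taper}.}
Let $\omega$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,2P-1\}$. Its support fits in the record if $L\ge2rP$. Two tapered atoms with frequency difference $t$ have an inner product of modulus $|\Delta_{2P}(t)|^r$. Apply \eqref{eq:dir} with $2P$ in place of $L$. For an atom outside $S_p$, a nearest multiple of $1/p$ contributes at most $1-c/P^2$. For any atom, each of the other multiples is at distance at least $1/(2P)$ and contributes at most $2^{-r}$. Hence
\[
\zeta_p+\nu_p\le1-c/P^2+2P\,2^{-r},
\]
which is below $1$ for $r=\lceil3\log_2P+C\rceil$. The implication from \eqref{eq:coh} to the ERC uses only that the atoms have unit norm, so recovery follows from \cite{tropp}. \qed

\end{document}
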